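# Doubly exponential growth in gradient-normalized vanishing component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** With gradient normalization, vanishing component analysis computes generators of a vanishing ideal without a term order and in polynomially many arithmetic operations. To first order, moving the points by $\delta$ changes the evaluation of a generator by at most $\delta$. This study examines how far these guarantees can be strengthened.

i) For generators of the lowest degree $t$ at a threshold $\epsilon>0$, the change is at most $\delta\exp(\tfrac32(t\delta^2/\epsilon^2)^{1/3})$. At $\delta=\epsilon$, the exponent $1/3$ is optimal.

ii) Generators of higher degree behave far worse. We construct $m$ points in dimension $\Theta(m)$, with $O(\log m)$-bit coordinates, on which exact rational computation needs $2^{\Omega(m)}$ bits for every $\epsilon\le 2^{-\mathrm{poly}(m)}$. If singular eigenvalue problems are solved with the pseudo-inverse, a normalized generator reaches $2^{2^{\Omega(m)}}$ within distance $2^{-2^{\Omega(m)}}$ of every data point.

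iii) At $\epsilon=0$, this growth is optimal up to a factor $\log m$ in the top exponent.

## 1 Introduction

For a finite set $X\subset\mathbb R^n$, the polynomials that are zero at all of its points form the vanishing ideal $\mathcal I(X)$. Generators can be computed exactly (Möller and Buchberger, 1982) or up to a threshold $\epsilon$ (Heldt et al., 2009). Vanishing component analysis (VCA; Livni et al., 2013) does this without a term order. Kera and Hasegawa (2019) showed that VCA needs a normalization, and they later normalized by the gradients at the data (Kera and Hasegawa, 2020, 2021). The same quotient of values by gradients appears in implicit curve fitting (Taubin, 1991).

Two advantages of gradient normalization are efficiency and fidelity to unperturbed points. For the latter, Kera and Hasegawa (2021, Section 4.2) show that if $X^*$ is obtained by moving each point by at most $\delta$, then a gradient-normalized $g$ satisfies
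$$\|g(X^*)-g(X)\|\le\delta+o(\delta).\tag{1.1}$$
First-order analysis also underlies the work of Fassino and Torrente (2013) and gradient-weighted border bases (Kera, 2022; Kera and Kehrein, 2025). However, (1.1) does not say how small $\delta$ must be, and an operation count does not say how long the numbers become. To our knowledge, neither question has been answered for gradient-normalized VCA.

In this study, we answer both in the worst case. For generators of the lowest degree and $\epsilon>0$, Theorem 3.1 replaces (1.1) by a bound that is independent of $n$ and $|X|$ and has the optimal exponent at $\delta=\epsilon$. Our main result, Theorem 4.1, concerns later generators, in growing dimension and at zero or exponentially small threshold. There the normalization can divide by a doubly exponentially small number. With the pseudo-inverse in the eigenvalue step, the remainder in (1.1) can be doubly exponentially large at a doubly exponentially small $\delta$.

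Exponential ill-conditioning is known for several algebraic rootfinders (Noferini and Townsend, 2016; Graf and Townsend, 2024). Producing doubly exponential numbers by repeated powering is also a classical idea, as in Khachiyan's example for semidefinite programming (see Pataki and Touzov, 2024). The task here is to make the least-squares steps of VCA do the powering, and then to turn the resulting tiny number into a divisor.

**Organization of the paper.** Section 2 recalls the algorithm. Section 3 treats generators of the lowest degree. Section 4 proves the doubly exponential bounds.

## 2 Preliminaries

### 2.1 Basic definitions and notations

Let $\mathcal P_{\le t}$ be the real polynomials of degree at most $t$. Let $f(X)\in\mathbb R^m$ be the evaluation vector of $f$, where $m=|X|$. Put
$$\langle f,g\rangle_{\mathrm g,X}=\sum_{\mathbf x\in X}\nabla f(\mathbf x)\cdot\nabla g(\mathbf x),\qquad \|f\|_{\mathrm g,X}^2=\langle f,f\rangle_{\mathrm g,X}.$$
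We drop $X$ when it is clear, and call orthogonality for this form *g-orthogonality*. We write $f\equiv g$ if $f$ and $g$ have the same values and gradients on $X$. This relation respects sums and products.

A *$\delta$-perturbation* moves each point by at most $\delta$. The symbol $\odot$ is the entrywise product, and $c,C$ denote positive absolute constants.

### 2.2 The gradient-normalized VCA

**Algorithm 2.1** (Kera and Hasegawa, 2021). Given $X$ and $\epsilon\ge0$, set $F_0=\{1\}$ and repeat the following for $t=1,2,\ldots$

- **S1.** List the variables if $t=1$, and otherwise the products $pq$ with $p\in F_1$, $q\in F_{t-1}$. From each, subtract the element of $\mathrm{span}(F_{\le t-1})$ that makes its evaluation vector orthogonal to those of $F_{\le t-1}$. Call the resulting list $C_t$.
- **S2.** Let $\mathsf A_t$ and $\mathsf B_t$ be the Gram matrices of $C_t$ for evaluation vectors and for $\langle\cdot,\cdot\rangle_{\mathrm g}$. Find a maximal $\mathsf B_t$-orthonormal family of solutions of $\mathsf A_t\mathbf v=\mu\mathsf B_t\mathbf v$.
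- **S3.** Put $C_t\mathbf v$ in $F_t$ if $\sqrt\mu>\epsilon$, and in $G_t$ otherwise. Stop if $F_t$ is empty.

Write $\mathcal F_t,\mathcal G_t$ for the spans of $F_t,G_t$, and call the elements of $\mathrm{span}(C_t)$ *candidates*. For $t\ge2$, we regard $\mathbf v$ as a tensor in $\mathcal F_1\otimes\mathcal F_{t-1}$. Its Euclidean norm is the tensor norm induced by $\|\cdot\|_{\mathrm g}$.

When $\mathsf B_t$ is singular, S2 determines $\mathbf v$ only modulo $\ker\mathsf B_t$. The *pseudo-inverse rule* takes $\mathbf v\perp\ker\mathsf B_t$, that is, it takes the shortest representative.

**Lemma 2.2.** *Let $\epsilon=0$, and let $U_t$ be the orthogonal complement of $\mathcal P_{\le t-1}(X)$ in $\mathcal P_{\le t}(X)$.*

1. *Evaluation maps $\mathcal F_t$ bijectively onto $U_t$. A candidate is $\equiv$ to an element of $\mathcal F_t$ if and only if it is g-orthogonal to all vanishing candidates.*
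2. *The spectrum of $\mathsf B_t$, and $\mathcal F_t$ up to $\equiv$, do not depend on the choices in S2.*
3. *Under the pseudo-inverse rule, $\mathcal G_t$ consists of the vanishing candidates given by vectors orthogonal to $\ker\mathsf B_t$. Both $\mathcal F_t$ and $\mathcal G_t$ are then invariant under the orthogonal symmetries of $X$.*

*Proof.* By induction, the evaluation vectors of the candidates span $U_t$. Suppose a candidate $f$ has zero gradient on $X$. Then $f-t^{-1}\sum_kx_k\partial_kf$ has degree below $t$ and the same values, so $f(X)=0$. Hence $\ker\mathsf B_t\subset\ker\mathsf A_t$, and S2 diagonalizes both forms modulo $\ker\mathsf B_t$. The claims follow because S1 respects $\equiv$ and orthogonal symmetries. ∎

## 3 Generators of the lowest degree

Until the first generator appears, the threshold limits the gradients of all polynomials of lower degree. We iterate this inequality inside a Taylor expansion, in the manner of Duffin and Eachus (1942).

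**Theorem 3.1.** *Let $\epsilon>0$ and suppose that $G_1,\ldots,G_{t-1}$ are empty. For every $g\in G_t$ and every $\delta$-perturbation $X^*$,*
$$\|g(X^*)-g(X)\|\le\delta\exp\!\Big(\tfrac32\,(t\delta^2/\epsilon^2)^{1/3}\Big).$$
*Conversely, for every large $t$ there are such $X\subset\mathbb R$, $\epsilon$ and $g$, and an $\epsilon$-perturbation $X^*$, with $\|g(X^*)-g(X)\|\ge\epsilon\exp(ct^{1/3})$.*

*Proof.* We first show that $\mathcal F_0+\dots+\mathcal F_s=\mathcal P_{\le s}$ for $s<t$. If this holds for $s-1$, then evaluation is injective on $\mathcal P_{\le s-1}$. A degree-$s$ candidate with zero gradient on $X$ is therefore constant, and hence zero. So $F_s$ spans all candidates.

Let $\|D^kf\|^2$ be the sum of $(\partial_{i_1}\cdots\partial_{i_k}f(\mathbf x))^2$ over $\mathbf x\in X$ and all index sequences. We claim that
$$\|D^kf\|^2\le\binom sk\epsilon^{-2k}\|f(X)\|^2\qquad(f\in\mathcal P_{\le s},\ s<t).$$
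The case $k=0$ is trivial. For $k\ge1$, write $f=\sum_{r\le s}f_r$ with $f_r\in\mathcal F_r$. Apply the claim for $k-1$ to the partial derivatives of $f_r$, and use $\|f_r\|_{\mathrm g}\le\|f_r(X)\|/\epsilon$. This gives
$$\|D^kf_r\|^2\le\binom{r-1}{k-1}\epsilon^{-2k}\|f_r(X)\|^2\qquad(r\ge1).$$
The vectors $f_r(X)$ are orthogonal and $\sum_{r=1}^s\binom{r-1}{k-1}=\binom sk$, so the Cauchy–Schwarz inequality proves the claim.

Now apply the claim to the partial derivatives of $g$. With $\vartheta=(t\delta^2/\epsilon^2)^{1/3}$, Taylor's formula gives
$$\|g(X^*)-g(X)\|\le\delta\sum_{k\ge0}\binom{t-1}k^{1/2}\frac{(\delta/\epsilon)^k}{(k+1)!}\le\delta\sum_{k\ge0}\Big(\frac{\vartheta^k}{k!}\Big)^{3/2}\le\delta e^{3\vartheta/2}.$$

For the converse, put $k=\lfloor t^{1/3}/4\rfloor$. First replace sums over $X$ by integrals against the probability density proportional to $x^{k-1}e^{-x}$ on $x>0$. Its Laguerre polynomials satisfy $\|L_s\|^2=\binom{s+k-1}s$ and $L_s'=-\sum_{i<s}L_i$ (Szegő, 1975, Section 5.1). Thus the eigenvalue in degree $s$ is $\mu=k/s$. For $\epsilon^2=k/(t-\frac12)$, the first generator is $g=\sqrt{k/t}\,L_t/\|L_t\|$.

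Every Taylor term of $L_t(x-\epsilon)$ has nonnegative Laguerre coefficients. In the $k$-th term, the coefficient of $L_i$ is $\frac{\epsilon^k}{k!}\binom{t-i-1}{k-1}$. For $i=\lfloor t/2\rfloor$ we have $\binom{t-i-1}{k-1}\ge t^{-1}(t/2k)^k$ and $\|L_i\|^2\ge2^{-k}\|L_t\|^2$. Hence
$$\|g(\cdot-\epsilon)\|\ge\frac{\sqrt{k/t}}t\Big(\frac t{8k^3}\Big)^{k/2}\ge\frac{\epsilon\,8^{k/2}}{2t},\qquad\|g\|<\epsilon.$$
All these quantities depend continuously on finitely many moments and do not depend on the total mass. A large independent sample therefore supplies $X$. ∎

## 4 Generators of higher degree

We now state the main theorem. Its proof occupies Sections 4.1–4.5.

**Theorem 4.1.** *For every large integer $L$, there are a degree $t$ and a set $X$ of $m=\Theta(L)$ points in the ball of radius $2$ in $\mathbb R^{2L+5}$, with rational coordinates of common denominator at most $m^C$, such that the following hold whenever $0\le\epsilon\le2^{-m^C}$.*

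1. *The matrix $\mathsf B_t$ has a nonzero eigenvalue of at most $2^{-2^{cm}}$.*
2. *If a basis of $\mathcal F_{t-1}$ has rational values and gradients on $X$, then one of these numbers has at least $2^{cm}$ bits.*
3. *Under the pseudo-inverse rule, some $g\in G_t$ vanishes on $X$, and every point of $X$ lies within $2^{-2^{cm}}$ of a point where $|g|\ge2^{2^{cm}}$.*

Parts 1 and 2 hold for every way of carrying out S2. The next proposition shows that part 3 is nearly the worst possible at $\epsilon=0$.

**Proposition 4.2.** *Let $X$ consist of $m\ge2$ points in $\mathbb Q^n$, where $n\le m$, with coordinates of at most $b$ bits. Use $\epsilon=0$ and the pseudo-inverse rule, and put $H_t=bm^{Ct}$. All coefficients in $F_t\cup G_t$ have absolute value at most $2^{H_t}$, and all nonzero $\mu$ in degree $t$ are at least $2^{-H_t}$. In particular, if $b\le m^{O(1)}$ and $\delta\le1$, the remainder in (1.1) is at most $2^{2^{O(m\log m)}}\delta^2$ for every generator.*

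*Proof.* Maintain rational bases of $\mathcal F_t$ and $\mathcal G_t$. Record their values, their gradients, and their expressions in terms of earlier basis elements and products of these.

By Lemma 2.2, one degree takes a bounded number of products, inverses and kernels of rational matrices of size $m^{O(1)}$. By Cramer's rule, it multiplies the bit length by at most $m^{O(1)}$. Expanding the expressions therefore gives coefficients of size at most $2^{bm^{O(t)}}$. The same bound holds for the nonsingular Gram matrices of these bases and for their inverses. This bounds the normalized polynomials and the eigenvalues. Finally, $t\le m$, because the $\mathcal F_t$ have total dimension $m$. ∎

**Remark 4.3.** The growth in Theorem 4.1 is not forced by the ideal. The reduced Gröbner basis for a degree-compatible order has coefficients of $m^{O(1)}$ bits, by Cramer's rule. The partial derivatives of its elements are combinations of standard monomials, so the gradient semi-norms are nonzero. After gradient normalization, its coefficients are still at most $2^{m^{O(1)}}$.

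### 4.1 The point set

The set has three sheets. Each contains a long row of collinear points, which keeps the algorithm running, and a chain of $L$ gates, each of which roughly cubes a small signal. The last gate is mirrored on one sheet. When the signal reaches it, a linear dependence among the gradients of the candidates is broken by a doubly exponentially small amount. Two further points ensure that the polynomial in this dependence is not itself that small.

**The axis.** Choose positive integers with $N^2-3\nu^2=1$ and $10^4L\le N\le4\cdot10^4L$. They exist because consecutive solutions $N$ of this Pell equation have ratio below $4$. Let
$$\Lambda=\{(2i-N-1)/\nu:1\le i\le N\}.$$
Its monic orthogonal polynomials are rescaled discrete Chebyshev polynomials (Gautschi, 2004). They satisfy
$$p_{t+1}=\xi p_t-a_tp_{t-1},\qquad a_t=\frac{3t^2(N^2-t^2)}{(4t^2-1)(N^2-1)},\qquad h_t:=\sum_{\xi\in\Lambda}p_t(\xi)^2=Na_1\cdots a_t.$$
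We use only $t\le N/2$, where $1=a_1\ge a_2\ge\dots\ge\frac12$. With $\kappa=1+a_2$,
$$p_2=\xi^2-1,\qquad p_3=\xi^3-\kappa\xi,\qquad\sum_\Lambda\xi^2=N,\qquad\sum_\Lambda\xi^4=\kappa N.$$

**The gates.** Let $e_0,\ldots,e_{2L}$ be the standard basis of $\mathbb R^{2L+1}$. *Gate $l$* consists of the coordinates $2l-1$ and $2l$. Define an orthonormal basis by
$$\mathbf o_0=e_0,\qquad\mathbf i_l=\tfrac15(3e_{2l-1}+4e_{2l}),\qquad\mathbf o_l=\tfrac15(-4e_{2l-1}+3e_{2l})\qquad(1\le l\le L).$$
Put $W_l=\mathrm{span}(\mathbf o_l,\mathbf i_{l+1})$ for $0\le l<L$, and $W_L=\mathrm{span}(\mathbf o_L)$.

Let $\tan(\alpha/2)=N^{-c_0}$ and $\eta=\sin\alpha$, where $c_0\ge8$ is an absolute integer fixed in Lemma 4.6. Let $S$ act by $\left(\begin{smallmatrix}\cos\alpha&-\sin\alpha\\-\sin\alpha&\cos\alpha\end{smallmatrix}\right)$ on each $W_l$ with $l<L$, and by $1$ on $W_L$. The vectors $\mathbf o_l$ and $\mathbf i_{l+1}$ have disjoint supports, so $S^2$ has unit diagonal. In coordinates $z=(\xi,\zeta)\in\mathbb R\times\mathbb R^{2L+1}$, we thus have unit vectors
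$$P_0=(\sin\alpha,\ \cos\alpha\,Se_0),\qquad P_i=(0,Se_i)\quad(1\le i\le2L).$$
Their $\xi$-coordinates form the vector $\beta=\eta e_0$. Let $M$ be the Gram matrix of their $\zeta$-parts. It preserves each $W_l$ and has spectrum in $[\frac12,\frac32]$. Its off-diagonal entry on each $W_l$ with $l<L$ lies in $[-2\eta,-\eta]$.

Let $y_*,y_0,\ldots,y_{2L}$ be the linear forms dual to $(1,0),P_0,\ldots,P_{2L}$, and write $y=(y_0,\ldots,y_{2L})$. Then $y_*=\xi-\beta\cdot y$. The gradients of $y_0,\ldots,y_{2L}$ are orthogonal to $\nabla\xi$ and have Gram matrix $M^{-1}$. Let $\mathcal L$ be the space of linear forms in $z$.

**The sheets.** Put
$$Y=(\Lambda\times\{0\})\cup\{\pm P_0,\ldots,\pm P_{2L}\}.$$
Let $\varrho$ be the orthogonal reflection that negates $(0,\mathbf o_L)$. It fixes $y_*$ and reflects $y$ along $\mathbf o_L$. Hence $Y$ and $\varrho Y$ have the same second moments.

Add a coordinate $u$, place $Y$ in $\{u=0\}$, and let $Y^\circ$ consist of $\varrho Y$ and the two points $(z,u)=(0,\pm1)$. With two more coordinates $(v,w)$, define
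$$X=\big(Y\times\{(0,1),(0,-1)\}\big)\ \cup\ \big(Y^\circ\times\{(1,0)\}\big).$$
The size, radius and denominators of $X$ are as stated in Theorem 4.1.

### 4.2 A recurrence on one sheet

Put $\rho_2=8\kappa/h_2$ and $\gamma=\kappa(I+\rho_2M)^{-1}\beta\in W_0$. Define
$$\begin{aligned}
f_2&=|z|^2+u^2-1,\\
f_3&=(|y|^2+u^2-1)(\kappa y_*+\gamma\cdot y)+y_*^2\big(y_*+(2\beta+\gamma/\kappa)\cdot y\big)+2\sum_{i=0}^{2L}\gamma_iy_i^2(P_i\cdot z-y_i),\\
f_{t+1}&=\ell_tf_t-a_tf_{t-1},\qquad\ell_t=y_*+(-1)^t\lambda_t\cdot y\qquad(3\le t\le2L+1),
\end{aligned}$$
where $\lambda_t\in\mathbb R^{2L+1}$ minimizes $\|f_{t+1}\|_{\mathrm g,Y}$.

Each $f_t$ has parity $(-1)^t$ in $z$. It equals $p_t$ on the axis and vanishes at $\pm P_i$ and at $(0,\pm1)$. The minimizer is unique because $\nabla(y_if_t)=p_t\nabla y_i$ on the axis.

Below, a *quadric* is a polynomial in $(z,u)$ of degree at most $2$ that is even in both $z$ and $u$. A *cubic* has degree at most $3$ and is odd in $z$ and even in $u$.

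**Lemma 4.4.**

1. *On $Y$, the polynomials $f_2,f_4$ are g-orthogonal to all vanishing quadrics, and $f_3$ is g-orthogonal to all vanishing cubics.*
2. *Set $\lambda_2=\gamma$, $\pi_1=0$, $\pi_2=(2,\ldots,2)$, $j_2=0$, and for $t\ge2$,*
$$\pi_{t+1}=\lambda_t\odot\pi_t+a_t\pi_{t-1},\qquad j_{t+1}=2\,\pi_{t+1}\odot\pi_t/h_t.$$
*Then, for $t\ge3$,*
$$\lambda_t=(-1)^t\beta-M(j_{t+1}+j_t).\tag{4.1}$$

*Proof.* Direct differentiation gives $\nabla f_2(P_i)=2P_i$ and $\nabla f_3(P_i)=2\gamma_iP_i$. The recurrence then gives
$$\nabla f_t(P_i)=-(-1)^{\lfloor t/2\rfloor}\pi_{t,i}P_i.$$
On the axis, write $\nabla f_t=p_t'\nabla\xi+\sum_in_{t,i}(\xi)\nabla y_i$. Then
$$n_2=0,\qquad n_3=\Big(\frac\gamma\kappa-\beta\Big)(\xi^2-\kappa)=-\frac{8M\gamma}{h_2}(\xi^2-\kappa),$$
$$n_{t+1}=\xi n_t-a_tn_{t-1}+\big((-1)^t\lambda_t-\beta\big)p_t.$$

(1) A vanishing quadric $q$ is zero on the axis, so it is homogeneous. By Euler's identity, its radial derivative is zero at every data point. This settles $f_2$, and it also settles the contribution of $\pm P_i$ for $f_4$. On the axis, $\nabla q$ is $\xi$ times a fixed combination of the $\nabla y_i$. Its contribution is zero because $\sum_\Lambda\xi n_4=\sum_\Lambda\xi^2n_3=0$.

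A vanishing cubic has linear part $d\cdot y$ for some vector $d$, so its radial derivative at $P_i$ is $-2d_i$. The points $\pm P_i$ thus contribute $-8\gamma\cdot d$ to its product with $f_3$. On the axis, its gradient has the form $\sum_i(d_i+d_i'\xi^2)\nabla y_i$. Since $\sum_\Lambda(\xi^2-\kappa)=-h_2$, the axis contributes $8\gamma\cdot d$.

(2) Let $\sigma_t$ be the coefficient of $\xi^{t-1}$ in $n_t$. Orthogonality of $f_{t+1}$ to all $y_if_t$ reads
$$h_tM^{-1}\sigma_{t+1}+2(-1)^t\pi_{t+1}\odot\pi_t=0.$$
Thus $\sigma_t=(-1)^tMj_t$ for $t\ge4$. The formula for $n_3$ gives the same identity for $t=3$. Substituting into $\sigma_{t+1}=\sigma_t+(-1)^t\lambda_t-\beta$ yields (4.1). ∎

### 4.3 Repeated cubing

**Lemma 4.5.** *There is a first index $T$ with $\lambda_T\cdot\mathbf o_L\ne0$. It satisfies $L+2\le T\le2L+1$, and*
$$0<\tau:=|\lambda_T\cdot\mathbf o_L|\le N^{-3^L}.$$

*Proof.* Throughout, $2\le t\le2L+1$.

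*Step 1: a priori bounds.* Put $r_t=2\pi_t\odot\pi_t/h_t$, so that $j_{t+1}=j_t+r_t\odot\lambda_t$. Suppose all entries of $\lambda_2,\ldots,\lambda_{t-1}$ have absolute value at most $1/N$. The recurrence for $\pi_t$ gives
$$\frac{|\pi_{t,i}|}{\sqrt{h_t}}\le\frac2{\sqrt{h_2}}\prod_{s=2}^{t-1}\Big(\sqrt{\frac{a_s}{a_{s+1}}}+\frac{\sqrt2}N\Big)\le\frac4{\sqrt{h_2}}.$$
Hence $r_{t,i}\le64/N$. Equation (4.1) can be written as
$$(I+M\,\mathrm{diag}\,r_t)\lambda_t=(-1)^t\beta-2Mj_t.$$
Starting from $|\gamma|\le2\eta$, induction gives $|j_t|\le\eta/10$ and $|\lambda_t|\le3\eta$.

*Step 2: the linear part.* For $t\ge3$, the entry $r_{t,i}$ is an even polynomial in $\lambda_{2,i},\ldots,\lambda_{t-1,i}$ with nonnegative coefficients. This polynomial is the same for every $i$. Let $\rho_t$ be its constant term, which is zero for odd $t$. Put
$$R_t=r_t\odot\lambda_t-\rho_t\lambda_t,\qquad R_2=0.$$
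Then $R_{t,i}$ has nonnegative coefficients and only terms of degree at least $3$. By Step 1, it is at most $1$ when all its arguments equal $1/N$. Therefore
$$|R_{t,i}|\le\big(N\max_{s\le t}|\lambda_{s,i}|\big)^3.\tag{4.2}$$

By (4.1), or by the definition of $\gamma$ when $t=2$,
$$(I+\rho_tM)j_{t+1}=(I-\rho_tM)j_t+\rho_t\beta+R_t.$$
Solving this recurrence gives
$$\lambda_t=(-1)^t\beta-\sum_{s=2}^t\Gamma_{t,s}(M)(\rho_s\beta+R_s)\qquad(t\ge3),\tag{4.3}$$
where
$$\Gamma_{t,t}(\mu)=\frac\mu{1+\rho_t\mu},\qquad\Gamma_{t,s}(\mu)=\frac{2\mu}{(1+\rho_t\mu)(1+\rho_s\mu)}\prod_{s<i<t}\frac{1-\rho_i\mu}{1+\rho_i\mu}\quad(s<t).$$
Since $\sum_s\rho_s\le64L/N<1/100$, we have $0<\Gamma_{t,s}\le3$ and $\Gamma_{t,s}'\ge\frac12$ on $[\frac12,\frac32]$. Applying a function to a symmetric $2\times2$ matrix multiplies the off-diagonal entry by a divided difference of that function. Consequently,
$$-\mathbf i_{l+1}\cdot\Gamma_{t,s}(M)\mathbf o_l\ge\eta/2\qquad(0\le l<L).\tag{4.4}$$

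*Step 3: the signal is small.* Let $A_l(t)$ be the largest norm of the $W_l$-component of $\lambda_s$ over $s\le t$, and set $A_{L+1}=0$. The space $W_l$ involves only gates $l$ and $l+1$. So (4.2) and (4.3) give
$$A_l\le N^4\max(A_{l-1},A_l,A_{l+1})^3\qquad(l\ge1).$$
Every $A_l$ is at most $3\eta$, and $9N^4\eta^2\le\eta N^{-3}$. Downward induction on $l$ now shows that
$$A_l(t)\le N^4A_{l-1}(t)^3\le\eta N^{-3}A_{l-1}(t).\tag{4.5}$$
It follows that $N^2A_L\le(3N^2\eta)^{3^L}\le N^{-3^L}$.

Moreover, $R_{t,i}=0$ if $\lambda_{s,i}=0$ for all $s<t$. By (4.3) and induction, $\lambda_t\in W_0+\dots+W_{t-2}$ for $t\le L+1$. This gives $T\ge L+2$.

*Step 4: the signal arrives.* Put $I_l(t)=\lambda_t\cdot\mathbf i_l$. We prove by induction on $l$ that
$$I_l(t)\ge\frac\eta NA_{l-1}(t)\ \text{ for all }t,\qquad I_l(t)>0\ \text{ for }t\ge2l.\tag{4.6}$$
For $l=1$, note that $\rho_2\ge16/N$. Then (4.2)–(4.4) give $I_1(t)\ge3\eta^2/N$ for $t\ge3$, and the definition of $\gamma$ gives the same bound for $t=2$.

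Assume (4.6) for $l$. By (4.5), $|\lambda_t\cdot\mathbf o_l|\le I_l(t)/N^2$. Hence
$$0\le\lambda_{t,2l-1}\le\tfrac45\lambda_{t,2l}\qquad\text{for all }t.$$
The polynomial $R_{s,i}$ has nonnegative coefficients and no terms of degree below $3$, so $0\le R_{s,2l-1}\le(\frac45)^3R_{s,2l}$. Thus
$$R_s\cdot\mathbf o_l\ge\tfrac16R_{s,2l}\ge0.$$
For $s=2l+1$, we have $R_{s,2l}=2\pi_{s,2l}^2\lambda_{s,2l}/h_s>0$, because $\lambda_{s-1,2l}$ and $\lambda_{s,2l}$ are positive. So $\Sigma_t=\sum_{s\le t}R_s\cdot\mathbf o_l$ is nondecreasing, and it is positive for $t\ge2l+1$.

Suppose $l<L$. In the $W_l$-component of (4.3), the terms from gate $l+1$ have total norm at most $\eta N^{-3}A_l(t)$. This gives first $A_l(t)\le4\Sigma_t$, and then, by (4.4),
$$I_{l+1}(t)\ge\frac\eta4\Sigma_t\ge\frac\eta{16}A_l(t).$$
This proves (4.6) for $l+1$. For $l=L$, equation (4.3) gives
$$\lambda_{2L+1}\cdot\mathbf o_L=-\sum_s\Gamma_{2L+1,s}(1)\,R_s\cdot\mathbf o_L<0.\qquad∎$$

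### 4.4 The algorithm on three sheets

We now run the algorithm on $X$ with $\epsilon=0$ and the pseudo-inverse rule. The set $X$ is invariant under each of $z\mapsto-z$, $u\mapsto-u$ and $w\mapsto-w$. Different parity classes are therefore orthogonal and can be treated separately. The only functions on $X$ that are odd in $u$ are multiples of $u$. From degree $2$ on, we may thus restrict to polynomials even in $u$.

The following lemma shows that the candidates of low degree are rich enough. Its indices range over $\{*,0,\ldots,2L\}$, and it uses this notation.

- $\mathcal Q$ is the space of quadratic forms in $z$ that are g-orthogonal on $X$ to all $y_iy_j$ with $i\ne j$, other than $y_{2L-1}y_{2L}$. These monomials span the quadratic forms that vanish on $Y\cup\varrho Y$.
- For a quadratic form $q$ in $z$, let $\bar q$ be its mean on $Y$, and put $q^\sharp=w(q-\bar q+\bar qu^2)$.
- $q_i$ is the form in $y_i^2+\mathrm{span}(y_jy_k:j\ne k)$ that minimizes $\|q_i^\sharp\|_{\mathrm g}$.
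- $\mathcal K'$ is the span of the squarefree cubic monomials in the $y_i$. Its subspace $\mathcal K$ is spanned by those not divisible by $y_{2L-1}y_{2L}$.

Every element of $\mathcal K$, of $w\mathcal K'$ and of $wu^2\mathcal L$ is $\equiv0$. Indeed, in each spanning product, two factors vanish at any given point of $X$.

**Lemma 4.6.** *If the constant $c_0$ is large enough, the following hold.*

1. *The space $\mathcal L\mathcal Q+\mathcal K$ contains every cubic form in $z$.*
2. *Every cubic form in $z$ is congruent modulo $\mathcal K'$ to $\sum_i\ell^{(i)}q_i$ for unique $\ell^{(i)}\in\mathcal L$. For the cubic part of $f_3|_{u=0}$, the coefficients of all $\ell^{(i)}$ and $q_i$ are at most $N^{O(1)}$, and*
$$\kappa-\sum_i\bar q_i\,\partial_\xi\ell^{(i)}\ge\tfrac14.$$

*Proof.* First let $\alpha=0$. The $y_i$ are then orthonormal coordinates, and the quadratic monomials are g-orthogonal. So $\mathcal Q$ is spanned by the $y_i^2$ and $y_{2L-1}y_{2L}$, and (1) holds.

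Also $q_i=y_i^2$, except that
$$q_{2L-1}=y_{2L-1}^2+s\,y_{2L-1}y_{2L},\qquad q_{2L}=y_{2L}^2-s\,y_{2L-1}y_{2L}$$
for an absolute real constant $s$. The signs are opposite because $(y_{2L-1}^2+y_{2L}^2)^\sharp$ is g-orthogonal to $(y_{2L-1}y_{2L})^\sharp$. In monomial bases, the linear system in (2) is the identity except for one $4\times4$ block. That block is the Sylvester matrix of these two binary forms, whose resultant is $1+s^2\ne0$.

The cubic part of $f_3|_{u=0}$ is $y_*(q_*+\kappa\sum_{i\ge0}q_i)$. Hence the left side of the inequality equals $a_2N/|Y|>0.49$.

For general $\alpha$, the points stay fixed in the coordinates $y_i$. Only the metric and the coefficients of $f_3$ change, each by $O(\alpha)$. All the linear systems above have size and entries $N^{O(1)}$. At $\alpha=0$ they have inverses of norm $N^{O(1)}$, where for (1) we use a square subsystem. Thus they remain invertible, and their solutions change by $N^{O(1)}\alpha$, with exponents independent of $c_0$. It suffices to take $c_0$ large. ∎

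Let $\Omega=\mathrm{span}(3v-1,w)$, the affine functions of $(v,w)$ whose values on the three sheets sum to zero. We also write $p_t$ for the function on $X$ that equals $p_t(\xi)$ on the three axes and zero elsewhere.

Polynomials of degree at most $3$ produce every function supported off the axes, and degree $2$ suffices for those odd in $z$. Therefore
$$U_t=\mathbb Rp_t\oplus\Omega p_{t-1}\qquad(4\le t\le N/2),$$
and the part of $U_3$ that is odd in $z$ is $\mathbb Rp_3$. Furthermore, $p_2\in U_2$ and $\Omega p_2\subset U_3$. Let $\varphi_t$ ($t\ge2$) and $\psi_t^\omega$ ($t\ge3$, $\omega\in\Omega$) be the elements of $\mathcal F_t$ with values $p_t$ and $\omega p_{t-1}$.

**Lemma 4.7.** *For $2\le t\le T$, we have $\varphi_t\equiv f_t$ and $\psi_{t+1}^\omega\equiv\omega f_t$. There are $\hat\ell,\ell'\in\mathcal L$ with $\partial_\xi\hat\ell=\partial_\xi\ell'=1$ such that*
$$\varphi_{T+1}\equiv\hat\ell f_T-a_Tf_{T-1},\qquad\varphi_{T+2}\equiv\ell'\varphi_{T+1}-a_{T+1}f_T,\qquad\psi_{T+2}^w\equiv wf_{T+1}.$$
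*Moreover, $0<|\nabla(\hat\ell-\ell_T)|\le2^{O(m)}\tau$ and $|\nabla\ell'|\le2^{O(m)}$.*

*Proof.* The polynomials $f_2,f_3$ and the forms $\ell_t$ with $t<T$ are $\varrho$-invariant. At $(z,u)=(0,\pm1)$, the gradients of $f_3$ and of all $y_if_t$ are zero, while those of $f_2,f_4$ are radial. Hence Lemma 4.4(1), and the minimality of $\ell_t$ for $t<T$, hold on $Y^\circ$ as well.

Let $g$ vanish on $X$ and have degree at most $t+1$. On $\zeta=u=0$, its coefficients of $\xi^{t+1}$ and $\xi^t$ are affine in $(v,w)$ and vanish on all three sheets, so they are zero. Thus $\partial_vg$ and $\partial_wg$ are orthogonal to $p_t$ on each axis. For every affine $\omega(v,w)$, this gives
$$\langle\omega f_t,g\rangle_{\mathrm g}=\sum_{\text{sheets }Z}\omega(Z)\,\langle f_t,g|_Z\rangle_{\mathrm g,Z},\tag{4.7}$$
where $g|_Z$ is the polynomial in $(z,u)$ obtained by fixing $(v,w)$. We now apply Lemma 2.2(1) degree by degree.

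*Degree 2.* The polynomial $f_2$ is a candidate. By (4.7) and Lemma 4.4, $\varphi_2\equiv f_2$. In fact $\varphi_2=f_2$, since $X$ spans affinely.

The gradients in $z$, in $u$ and in $(v,w)$ are mutually orthogonal. So each form in $\mathcal Q+\mathbb Ru^2$ occurs in $\mathcal F_2$ up to a quadratic polynomial in $(v,w)$. The part of $\mathcal F_1+\mathcal F_2$ that is odd in $z$ is $\mathcal L+v\mathcal L+w\mathcal L$.

*Degree 3.* It follows that the products in S1, together with $\mathcal F_0+\mathcal F_1+\mathcal F_2$, span a space containing $b\mathcal L$ for every quadratic $b(v,w)$. This space therefore also contains $\mathcal L\mathcal Q$ and $u^2\mathcal L$. By Lemma 4.6(1), some candidate is $\equiv f_3$. Each $\omega f_2$ is a candidate as well. On each sheet, a candidate of either parity restricts to a quadric or a cubic. So (4.7) and Lemma 4.4 give $\varphi_3\equiv f_3$ and $\psi_3^\omega\equiv\omega f_2$.

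*Degree 4.* The candidates odd in $z$ restrict to cubics and include $\omega\varphi_3$. Hence $\psi_4^\omega\equiv\omega f_3$.

The even candidates are spanned by $\ell\varphi_3-a_3(\partial_\xi\ell)f_2$ with $\ell\in\mathcal L$, and by polynomials that restrict to quadrics. The latter have values in $\mathcal P_{\le3}(X)$, so they vanish on $X$. Lemma 4.4 and the choice of $\ell_3$ give $\varphi_4\equiv f_4$.

*Degree $t+1$, where $4\le t\le T+1$.* Up to $\equiv$, the candidates of parity $(-1)^{t+1}$ in $z$ are spanned by
$$\ell\varphi_t-a_t(\partial_\xi\ell)\varphi_{t-1}\qquad\text{and}\qquad b(v,w)f_{t-1},$$
where $\ell\in\mathcal L$ and $b$ is a quadratic that vanishes on the three sheets. The first type has gradients in the $(z,u)$-directions, and the second in the $(v,w)$-directions. So $\varphi_{t+1}$ is obtained by minimizing over $\ell$ with $\partial_\xi\ell=1$. For $t<T$, the minimizer is $\ell_t$. For $t=T$ and $t=T+1$, call it $\hat\ell$ and $\ell'$, respectively.

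The candidates of the other parity are spanned by
$$\omega\varphi_t\qquad\text{and}\qquad\ell\psi_t^\omega-a_{t-1}(\partial_\xi\ell)\psi_{t-1}^\omega.\tag{4.8}$$
Up to $\equiv$, the vanishing ones are spanned by $\omega y_if_{t-1}$ with $i\ge0$. For $t\le T$, equation (4.7) gives $\psi_{t+1}^\omega\equiv\omega f_t$. For $\omega=w$, it also gives this at $t=T+1$, because $w=0$ on the mirrored sheet.

*The estimates.* All values and gradients on $X$ of $f_2,\ldots,f_{T+1}$ are at most $2^{O(m)}$. For $d\in\mathcal L$ with $\partial_\xi d=0$, put $\Phi(d)=\|df_T\|_{\mathrm g,Y}^2$. Then $\Phi(d)\ge h_T|\nabla d|^2$. The form $\hat\ell$ minimizes
$$2\Phi(\ell-\ell_T)+\Phi(\ell\circ\varrho-\ell_T).$$
These two strictly convex terms have different minimizers, since $\tau\ne0$. Hence $\hat\ell\ne\ell_T$. Comparing with $\ell=\ell_T$ gives
$$2\Phi(\hat\ell-\ell_T)\le\Phi(\ell_T\circ\varrho-\ell_T)\le2^{O(m)}\tau^2.$$
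Finally, minimality of $\ell'$ gives
$$h_{T+1}|\nabla(\ell'-y_*)|^2\le\|y_*\varphi_{T+1}-a_{T+1}f_T\|_{\mathrm g}^2\le2^{O(m)}.\qquad∎$$

### 4.5 A coefficient that the gradients do not see

For a polynomial $f$ of degree at most $t$, let $\chi_t(f)$ be its coefficient of $w\xi^{t-3}u^2$ in the coordinates $(\xi,\zeta,u,v,w)$. Abbreviate $\psi_t=\psi_t^w$. Although $\psi_{t+1}\equiv w\varphi_t$ for $t\le T$, these polynomials differ from degree $4$ on.

**Lemma 4.8.** *For $3\le t\le T+2$, we have $\chi_{t+1}(w\varphi_t)=\kappa$. Moreover,*
$$\kappa-\chi_{T+2}(\psi_{T+2})\ge2^{-O(m^2)}.$$

*Proof.* On the mirrored sheet, $\varphi_3$ equals $p_3$ along the axis and has zero gradient at $(z,u)=(0,\pm1)$. Its coefficient of $\xi u^2$ is therefore $\kappa$. In each later degree, the top-degree part of $\varphi_{t+1}$ equals that of $\xi\varphi_t$ modulo $\zeta,v,w$. This proves the first claim.

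Put $\Delta_t=\kappa-\chi_t(\psi_t)$. We first bound $\Delta_4$. The degree-3 candidates that are even in $z$ and odd in $w$ have the form $w(q(z)+su^2+b(v,w))$. They include every $w(q-\bar q)$ and also $wf_2$, hence every $q^\sharp$. The vanishing ones lie in the span of the $wy_jy_k$ with $j\ne k$, of $wu^2$, and of polynomials in $(v,w)$.

Each $q_i^\sharp$ is g-orthogonal to all three types. For the first type, this is its definition. For the other two, observe that $\partial_wq_i^\sharp$ vanishes where $u\ne0$ and sums to zero on each sheet. So this part of $\mathcal F_3$ has a basis $\tilde q_i\equiv q_i^\sharp$. Comparing gradients shows that $\tilde q_i-q_i^\sharp$ depends only on $(v,w)$.

Take the $\ell^{(i)}$ from Lemma 4.6(2), and put $\theta=\sum_i\ell^{(i)}\otimes\tilde q_i$. The elements of $w\mathcal K'$ and $wu^2\mathcal L$ are $\equiv0$, so the candidate given by $\theta$ is $\equiv wf_3$.

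No nonzero tensor in $\mathcal L\otimes\mathrm{span}(\tilde q_i)$ gives a candidate $\equiv0$. Indeed, an odd cubic in $z$ with zero gradient on $Y$ lies in $\mathcal K'$, and the uniqueness in Lemma 4.6(2) applies. In this parity class, the tensors that represent $wf_3$ up to $\equiv$ thus form the line through $w\otimes\varphi_3$ and $\theta$.

These two tensors are orthogonal. The shortest tensor on the line gives $\theta$ the weight
$$\frac{\|w\otimes\varphi_3\|^2}{\|w\otimes\varphi_3\|^2+\|\theta\|^2}\ge N^{-O(1)}.$$
The candidate given by $\theta$ has $\chi_4=\sum_i\bar q_i\partial_\xi\ell^{(i)}\le\kappa-\frac14$. Hence $\Delta_4\ge N^{-O(1)}$.

Now let $4\le t\le T+1$. Put $\tilde\ell=\ell_{t-1}$ if $t\le T$, and $\tilde\ell=\hat\ell$ if $t=T+1$. By (4.8), the tensors of the relevant parity that represent $\psi_{t+1}$ up to $\equiv$ are
$$\ell_{t-1}\otimes\psi_t+s\,(w\otimes\varphi_t-\tilde\ell\otimes\psi_t),\qquad s\in\mathbb R.$$
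So $\Delta_{t+1}=(1-s)\Delta_t$, and the shortest tensor has
$$1-s=\frac{\|\varphi_t\|_{\mathrm g}^2+\nabla\tilde\ell\cdot\nabla(\tilde\ell-\ell_{t-1})\,\|\psi_t\|_{\mathrm g}^2}{\|\varphi_t\|_{\mathrm g}^2+|\nabla\tilde\ell|^2\|\psi_t\|_{\mathrm g}^2}.$$
The denominator is at most $2^{O(m)}$, and $\|\varphi_t\|_{\mathrm g}^2\ge\sum_\Lambda p_t'^2\ge h_{t-1}\ge2^{-t}$. The second term of the numerator has absolute value at most $2^{O(m)}\tau$. Thus $1-s\ge2^{-O(m)}$ for large $L$. Multiplying these factors proves the lemma. ∎

*Proof of Theorem 4.1.* Let $t=T+3$, and first take $\epsilon=0$. Consider the parity class that is odd in $w$, even in $u$, and of parity $(-1)^T$ in $z$. Its tensors are spanned by $w\otimes\varphi_{T+2}$ and $\mathcal L\otimes\psi_{T+2}$. By Lemma 4.7, it contains the vanishing candidate
$$g_0=w\varphi_{T+2}-\ell'\psi_{T+2}+a_{T+1}\psi_{T+1}\ \equiv\ w\,\ell'\,(\hat\ell-\ell_T)f_T.$$
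Lemmas 4.5, 4.7 and 4.8 give
$$\|g_0\|_{\mathrm g}\le2^{O(m)}N^{-3^L},\qquad\chi_t(g_0)=\Delta_{T+2}\ge2^{-O(m^2)}.\tag{4.9}$$

We check that $\mathsf B_t$ is nonsingular on this class. A basis of its tensors gives the candidates $g_0$, the $y_i\psi_{T+2}$ with $i\ge0$, and one nonvanishing candidate. On the axis with $w=1$, the gradients of the vanishing ones are
$$(p_{T+1}+a_Tp_{T-1})\nabla(\hat\ell-\ell_T)\qquad\text{and}\qquad p_{T+1}\nabla y_i.$$
These are linearly independent because $\hat\ell\ne\ell_T$. Since $\ker\mathsf B_t\subset\ker\mathsf A_t$, nonsingularity follows.

(1) The tensor of $g_0$ has norm at least $\|w\otimes\varphi_{T+2}\|\ge2^{-m}$. By (4.9), the nonsingular block just found has an eigenvalue of at most $2^{O(m)}N^{-2\cdot3^L}$.

(2) The space $\mathcal F_{T+2}$ has dimension $3$. From any basis, $\psi_{T+2}$ is recovered by solving a $3\times3$ system whose right side has $m^{O(1)}$ bits. On the axis with $w=1$, its derivative along $(0,\mathbf o_L)$ is $\pm\tau p_T(\xi)$, because $f_T$ and $f_{T-1}$ are $\varrho$-invariant. If all values and gradients of the basis have at most $H$ bits, then $\tau$ has $O(H)+m^{O(1)}$ bits. But $0<\tau\le2^{-3^L}$, so $H=\Omega(3^L)$.

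By Lemma 2.2(2), parts 1 and 2 hold for every choice in S2.

(3) By nonsingularity and Lemma 2.2(3), $g_0\in\mathcal G_t$. The set $G_t$ is a g-orthonormal basis of this space with at most $3n$ elements. By (4.9), some $g\in G_t$ therefore has $|\chi_t(g)|\ge2^{3^L}$ when $L$ is large.

Let $\delta=2^{-2^L}$ and fix $\mathbf x\in X$. At $\mathbf x$, take forward differences of $g$ with step $\delta/t$: $T$ times in $\xi$, twice in $u$, and once in $w$. The result is $2\,T!\,(\delta/t)^t\chi_t(g)$. It is also a combination, of total absolute weight $2^t$, of values of $g$ within distance $\delta$ of $\mathbf x$. One of these values has absolute value at least
$$(\delta/2t)^t\,2^{3^L}\ge2^{2^L}.$$
As $m=\Theta(L)$, all three bounds have the stated form.

It remains to allow a positive threshold. In degrees at most $3$, the nonzero eigenvalues $\mu$ are at least $2^{-m^{O(1)}}$ by Proposition 4.2. In a degree $s$ with $4\le s\le T+2$, the basis $\varphi_s,\psi_s^{3v-1},\psi_s^w$ has orthogonal evaluation vectors of norm at least $2^{-m}$. Its gradient semi-norms are at most $2^{O(m)}$, by Lemma 4.7 and because $\|\psi_s^\omega\|_{\mathrm g}\le\|\omega\varphi_{s-1}\|_{\mathrm g}$. So every $\epsilon\le2^{-m^C}$ produces the same run through degree $T+2$. In degree $T+3$, it produces the same matrices and the same exactly vanishing polynomials. ∎

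## 5 Conclusion

This study determined how far the first-order fidelity of gradient normalization extends. For generators of the lowest degree $t$, the error is $O(\delta)$ when $\delta=O(\epsilon/\sqrt t)$. At $\delta=\epsilon$, the worst amplification is $\exp(\Theta(t^{1/3}))$.

For later generators, at $\epsilon=0$, under the pseudo-inverse rule and for short rational inputs with $n\le m$, the worst-case coefficient size lies between $2^{2^{\Omega(m)}}$ and $2^{2^{O(m\log m)}}$. Under any rule, the polynomial operation count does not give polynomial time in exact rational arithmetic.

The construction is asymptotic and has large constants. It leaves open whether the same growth occurs in a fixed dimension or for typical data.
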